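# RANKING FROM SLICES: THE EXACT RESOLUTION LIMIT OF LOCAL INFLUENCE INFERENCE ON TISSUE SECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cells influence one another in three dimensions, but most spatial assays measure thin sections. We ask how much of a shared feature ranking survives sectioning when the LION model of Local Influence Inference holds exactly in the intact tissue. Suppose the logits lie in an interval of length $2R$ and each neighborhood carries $m$ binary outcomes. Let $\Lambda_m(R)$ be the error of the best degree-$m$ rational approximation to $\log x$ on $[e^{-R},e^R]$. With known decay and temperature, one estimator consistently recovers every feature comparison whose margin on the logit scale exceeds $\Lambda_m(R)$. Conversely, two tissues can have opposite comparisons of margin exactly $\Lambda_m(R)$ and identically distributed sections. This threshold is the same for every section thickness below one third of the neighborhood's diameter. When decay and temperature are learned and cell distances are known, the largest logit separation between indistinguishable tissues is exactly $2\Lambda_m(R)$. For one outcome and weak signals the threshold is about $R^3/48$, whereas LION fitted directly to sections can reverse a margin of about $R$. The threshold decays geometrically in $m$.

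## 1 INTRODUCTION

A T cell in a tumor has neighbors above and below it as well as beside it. A histology slide or a spatial transcriptomics run records only the neighbors that fall in one thin slab. The biologist wants to know *which features matter in the tissue*, and has to learn this from the slab.

Anonymous (2026) formalize the ranking problem as Local Influence Inference. Their model, LION, scores normalized cell features with one shared vector and pools the scores through a distance kernel. They prove that maximum likelihood recovers the ranking when the model is identified and correctly specified for the observed bags. Their tissue data, however, come from sections. If LION describes the intact tissue, each observed bag omits cells that generated its label, and their theorem does not apply.

We therefore ask: **which comparisons in a three-dimensional ranking can be recovered from planar sections?** The answer starts from a geometric fact. A plane through the focal point can contain any two of its neighbors, but in general cannot contain three. Sections thus reveal quadratic functions of the logit jointly with the outcome. We determine exactly what this information is worth, and show that sections may reveal nothing more of use. Our contributions are:

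- We give an estimator that recovers all comparisons above an explicit margin, under arbitrary dependence among cells and at any positive section thickness (Theorem 1).
- We construct tissues with identically distributed sections and opposite comparisons at exactly that margin (Theorem 2). Together, the two results identify the resolution limit as a rational approximation error, for every signal range and number of outcomes (Corollary 1).
- We show that fitting LION directly to sections can reverse much larger margins (Proposition 1), and we characterize the output links for which the limit is zero (Corollary 2).

## 2 RELATED WORK

**Stereology and sectioning bias.** Inference about a solid from its sections goes back to Wicksell (1925). Local stereology uses random sections through a reference point and weights observations by their inverse inclusion probabilities (Horvitz & Thompson, 1952; Jensen, 1998). We adopt this design and these weights. Harlev et al. (2026) and Ma et al. (2026) show empirically that single sections can misrepresent cell-neighborhood statistics. Raissi & Upadhyay (2026) find that two-dimensional statistics do not certify transport in battery electrodes. We know of no earlier identification limit for influence rankings learned from sections.

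**Regression with missing covariates.** Squared loss can be estimated without bias from pairs of covariates (Cesa-Bianchi et al., 2011; Loh & Wainwright, 2012), and our estimator builds on that fact. Bullins et al. (2016) use indistinguishable distributions to obtain lower bounds on the precision attainable under absolute and hinge loss. Ray Choudhury et al. (2026) obtain minimax parametric rates for logistic regression when coordinates are missing independently. Every set of coordinates is then sometimes observed together, which fails for sections. We treat a correctly specified logistic model that is no longer identified, and obtain the exact size of the ambiguity.

**Approximation and moment matching.** Building two priors from the alternation points of a best polynomial approximation is a standard route to lower bounds (Lepski et al., 1999; Cai & Low, 2011). We use a rational version and combine it with the classical device of additive secret sharing. The combination makes the two observation laws exactly equal.

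## 3 PROBLEM FORMULATION: RANKING FROM SECTIONS

**Definition 1 (Tissue and section).** *A bag $B$ contains between $1$ and $n_{\max}$ cells. Cell $j$ has features $\mathbf x_j\in\mathbb R^G$ and position $\mathbf s_j\in\mathbb R^3$ relative to the focal point, with $d_j=\|\mathbf s_j\|\le\rho$. For $\theta=(a,b,\mathbf D)$, the LION logit is*

$$\eta_\theta=\mathbf D^\top\mathbf z,\qquad \mathbf z=\sum_j w_j\mathbf E_j,\qquad w_j=\frac{\exp(-e^ad_j)}{Z(a)},\qquad \mathbf E_j=\operatorname{softmax}(e^b\mathbf x_j),$$

*where $Z(a)=\sum_k\exp(-e^ad_k)$. A **tissue** is a law for $B$ together with a true parameter $\theta^*$. Its outcome is $Y\mid B\sim\operatorname{Binomial}(m,\sigma(\eta^*))$, where $\eta^*=\eta_{\theta^*}$ and $\sigma$ is the sigmoid.*

*A **section** of half-thickness $\tau\in(0,\rho]$ draws a uniform unit vector $\boldsymbol\nu$ independently of $(B,Y)$. It reveals $Y$, $\boldsymbol\nu$, and $(\mathbf s_j,\mathbf x_j)$ for the cells in $\mathcal V=\{j:|\boldsymbol\nu^\top\mathbf s_j|\le\tau\}$.*

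**Notation.** Since $\mathbf 1^\top\mathbf z=1$, the vector $\mathbf D$ absorbs LION's scale and intercept, and its ordering is LION's ranking. The original model has $m=1$. Larger $m$ describes replicate outcomes that share a neighborhood. We observe sections of $I$ independent bags and assume:

**(A1) Signal range:** $\eta^*\in J$ almost surely, for a known closed interval $J$ of length $2R>0$.

**(A2) Parameter set:** $\theta^*\in\Theta=\mathcal A\times\mathcal D$, with $\mathcal A\subset\mathbb R^2$ compact and $\mathcal D\subset\mathbb R^G$ compact and convex.

**(A3) Computable weights:** one of the following holds.

- The decay $a$ is fixed throughout $\mathcal A$. We then put $W=Z(a)^2$.
- The distances of all cells are also recorded. We then put $W=1$.

The second case holds automatically when the instances are the voxels of a fixed grid.

**Definition 2 (Margin and separation).** *For a function $f$ of the bag and $0\le\ell\le m$, let $\|f\|_\ell^2=\mathbb E[Wf^2\mid Y=\ell]/\mathbb E[W\mid Y=\ell]$. The **margin** of feature $g$ over feature $h$ is*

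$$\gamma_{gh}=\min_\ell\ \inf\big\{\|\eta^*-\eta_\theta\|_\ell:\ (a,b)\in\mathcal A,\ \mathbf D\in\mathbb R^G,\ D_g\le D_h\big\}.$$

*The **separation** of two parameters is $\min_\ell\|\eta_\theta-\eta_{\theta'}\|_\ell$.*

**Ranking target.** The margin is the smallest root-mean-square change in the logit, within an outcome class, that undoes the comparison. For known $(a,b)$, it is the positive part of $D_g^*-D_h^*$ times the residual spread of $z_g$ after linear regression on $z_g+z_h$ and the other coordinates. Complete bags identify every comparison with positive margin. We seek the margin that sections require.

## 4 A SECTION-CORRECTED ESTIMATOR

**Rational surrogate for the logit.** A rational function has degree at most $m$ if its numerator and denominator do. Define

$$\Lambda=\Lambda_m(R)=\min_{\deg r\le m}\ \max_{\eta\in J}\,|\eta-r(\sigma(\eta))|.$$

Fractional linear changes of variable preserve degree. Hence $\Lambda$ is also the best error for $\log x$ on $[e^{-R},e^R]$, and it does not depend on the center of $J$.

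**Lemma 1 (The best surrogate).** *The minimizer can be written as $r=P/Q$, with $\deg P,\deg Q\le m$, so that the following hold.*

*(a) There are $\eta_0<\dots<\eta_{2m+1}$ in $J$ and alternating signs $\chi_i$ with $\eta_i=r(\sigma(\eta_i))+\chi_i\Lambda$.*

*(b) There are real numbers $P_\ell$ and strictly positive numbers $Q_\ell$ such that $\mathbb EP_Y=P(p)$ and $\mathbb EQ_Y=Q(p)$ whenever $Y\sim\operatorname{Binomial}(m,p)$.*

*(c) With $q=\tanh(R/4)$,*

$$0<\Lambda_m(R)\le\frac{16\,q^{2m+1}}{(1-q)(1-q^2)}.$$

*For fixed $m$, $\Lambda_m(R)$ has exact order $R^{2m+1}$ as $R\to0$.*

*(d) $\Lambda_1(R)=\sinh\zeta-\zeta$, where $\zeta\in(0,R)$ solves $\sinh\zeta-\zeta+(1+\cosh\zeta)\tanh(R/2)=R$. In particular, $\Lambda_1(R)\sim R^3/48$ as $R\to0$.*

**Pair weighting.** Let $\pi_{jk}=\Pr(j,k\in\mathcal V\mid B)$, including the case $j=k$. This is a known function of $\mathbf s_j$ and $\mathbf s_k$. With instance scores $\phi_j=\mathbf D^\top\mathbf E_j$, assign each section the loss

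$$\mathcal L(\theta)=W\sum_{j,k\in\mathcal V}\frac{w_jw_k}{\pi_{jk}}\big(Q_Y\phi_j\phi_k-2P_Y\phi_j\big).$$

Under (A3), the products $Ww_jw_k$ can be computed from the data. The estimator $\widehat\theta_I$ minimizes the average loss over $\Theta$. For $m=1$ and $J=[-R,R]$, the polynomial $Q$ is constant, and the procedure is pair-weighted least squares on a rescaled label.

## 5 THEORETICAL ANALYSIS

### 5.1 Recovery Above the Limit

**Theorem 1 (Recovery from sections).** *Assume (A1)–(A3), with any $\tau\in(0,\rho]$. Put $\kappa=1$ if $\mathcal A$ is a single point, and $\kappa=2$ otherwise.*

**(a) Ranking.** *As $I\to\infty$,*

$$\Pr\big[\widehat D_g>\widehat D_h\ \text{ whenever }\ \gamma_{gh}>\kappa\Lambda\big]\longrightarrow1.$$

**(b) Separation.** *If two tissues have the same section law, their true parameters have separation at most $2\Lambda$ under either tissue.*

**Why the correction works.** Any two cells appear in a common section with probability at least $\tau^2/(2\rho^2)$, whatever the bag size. The loss therefore estimates, up to a constant, a weighted squared distance between $\eta_\theta$ and $r(\sigma(\eta^*))$. That target lies within $\Lambda$ of the true logit. Appendix C gives the proof.

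### 5.2 Indistinguishable Tissues at the Limit

**Theorem 2 (Equal sections, opposite comparisons).** *Fix $G\ge3$, features $g\ne h$, and any $m$, $J$, and $(a^*,b^*)\in\mathcal A$.*

**(a) Sections through the focal point.** *Fix any cell positions that include four cells, no three of which fit in one section. Such positions exist whenever $\tau<\rho/3$. There are two tissues with these positions and this $(a^*,b^*)$, both satisfying (A1), such that:*

- *their sections have the same law for every orientation $\boldsymbol\nu$;*
- *the first has $\gamma_{gh}=\Lambda$ and the second has $\gamma_{hg}=\Lambda$;*
- *their parameters have separation $2\Lambda$.*

**(b) Whole slides.** *Suppose $J=[-R,R]$ and $\tau/\rho$ is below a positive absolute constant. Then two tissues with these three properties arise as the neighborhoods of two stationary, isotropic configurations in $\mathbb R^3$. For every slab of half-thickness $\tau$, in any position, the cells and focal outcomes inside it have the same joint law in both configurations.*

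**Why the sections agree.** We split the logit into the surrogate $r$ and a residual $\pm\Lambda$. The sum of features $g$ and $h$ carries the surrogate, and their difference carries the residual. Both are shared among four cells so that a visible pair reveals only low-order moments. The alternation in Lemma 1(a) cancels every such moment that would change if $g$ and $h$ were exchanged. Appendix D gives the construction.

Theorems 1 and 2 match, and give the following directly.

**Corollary 1 (Exact resolution limit).** *Let $G\ge3$ and $0<\tau<\rho/3$, and let $\mathcal D$ contain a sufficiently large ball about the origin. Consider all tissues satisfying (A1)–(A3).*

*(a) For known $(a,b)$, some estimator consistently recovers all comparisons of margin greater than $\gamma$, in every such tissue, if and only if $\gamma\ge\Lambda_m(R)$.*

*(b) Whether or not $(a,b)$ is known, the largest separation between tissues with the same section law is exactly $2\Lambda_m(R)$.*

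**Interpretation.** A slab with $\tau$ close to $\rho/3$ contains almost $13/27$ of the neighborhood's volume, yet it has the same limit as an arbitrarily thin one. More bags do not lower the limit either. Replicate outcomes do: for weak signals, each additional outcome reduces it by a factor of order $R^2$.

### 5.3 Direct Fitting and Other Links

**Proposition 1 (Direct fitting fails at first order).** *Let $m=1$, $J=[-R,R]$, and $\tau<\rho/2$, and let $\mathcal D$ contain a sufficiently large ball about the origin. Fit LION by treating the visible cells as the whole bag. There is a tissue with $\gamma_{gh}=R/\cosh(R/2)$ for which every maximizer of the population likelihood has $D_g<D_h$.*

**Corollary 2 (Links with no resolution limit).** *In the setting of Corollary 1, replace $\sigma$ by a known continuous, strictly increasing link $F:J\to(0,1)$. All comparisons with positive margin can be recovered consistently, in every tissue, if and only if $F^{-1}$ is rational of degree at most $m$.*

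For a single outcome, these are precisely the fractional linear links. They include the linear probability model and the Michaelis–Menten response $F(\eta)=\eta/(1+\eta)$ on $J\subset(0,\infty)$. Appendix E proves both statements.

## 6 NUMERICAL ILLUSTRATION

Table 1 evaluates the formulas in Lemma 1(d) and Proposition 1. At $R=1$, direct fitting can reverse a comparison whose margin is about 45 times the threshold for the corrected estimator with known $(a,b)$.

*Table 1: Margins on the logit scale, with one outcome per bag and $J=[-R,R]$.*

| $R$ | Outcome probabilities | Resolution limit $\Lambda_1(R)$ | Margin reversed by direct fitting |
|---|---|---|---|
| 1 | 0.27–0.73 | 0.020 | 0.887 |
| 2 | 0.12–0.88 | 0.134 | 1.296 |
| 3 | 0.05–0.95 | 0.365 | 1.275 |

## 7 CONCLUSION

Sections determine a three-dimensional LION ranking down to a margin set by the best rational approximation of the logarithm. Pair weighting attains this limit when the decay and temperature are known, and four cells suffice to show that no method improves on it. A change of loss therefore removes most of the worst-case error at moderate signal strength, while replicate outcomes shrink what remains. It would be useful to know the corresponding limit for serial sections, and how far labels at nearby focal points can stand in for replicates.

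## A LIMITATIONS

The results are theoretical, and we report no experiments. The estimator needs a correct three-dimensional model, random section orientations, and three-dimensional coordinates inside the slab. The limit is a worst case, attained by tissues whose signal sits in a few strongly dependent cells. Particular tissues may be resolved more finely.

Three cases remain unsettled. For learned $(a,b)$, the separation limit is exact, but we only place the margin threshold in $[\Lambda,2\Lambda]$. Theorem 1 does not cover an unknown decay together with unknown distances outside the section. For $\tau\ge\rho/3$, Theorem 1 holds but need not be sharp.

## B PROOF OF LEMMA 1

We use the rational equioscillation theorem (Trefethen, 2013, Theorem 24.1). A continuous real function on a compact interval has a unique best uniform approximant among real rational functions of degree at most $m$. A rational function of exact degree $k\le m$ is that approximant if and only if its error attains its maximum modulus, with alternating signs, at $m+k+2$ or more points. Constants have degree zero.

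**Parts (a) and (b).** Work in the variable $x=e^\eta=p/(1-p)$. Since $\log$ is not rational, $\Lambda>0$. Write its best approximant in lowest terms as $\widetilde P/\widetilde Q$, of exact degree $k$, with $\widetilde Q(x)=\sum_\ell q_\ell x^\ell$.

By alternation, $f=\widetilde Q\log x-\widetilde P$ has at least $m+k+1$ distinct positive zeros. By Rolle's theorem, $f^{(k+1)}$ has at least $m$. Direct differentiation gives

$$x^{k+1}f^{(k+1)}(x)=\sum_{\ell=0}^k(-1)^{k-\ell}\,\ell!\,(k-\ell)!\,q_\ell\,x^\ell,$$

which is a nonzero polynomial of degree at most $k$. Thus $k=m$, proving (a). The same count shows that $f$ has exactly $2m+1$ positive zeros.

A polynomial of degree $m$ with $m$ positive roots has nonzero coefficients of alternating sign. The $q_\ell$ are therefore nonzero and share a sign, which we take to be positive. Put $Q(p)=(1-p)^m\widetilde Q(x)$ and $Q_\ell=q_\ell/\binom m\ell$, and define $P$ and $P_\ell$ in the same way. This proves (b).

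**Part (c).** Take $J=[-R,R]$. Put $u=2\sigma(\eta)-1$ and $y=\tanh(\eta/4)$, so that $u=2y/(1+y^2)$. With Chebyshev polynomials $T_k$,

$$\eta=\int_{-1}^1\frac{u\,ds}{1-su},\qquad \frac{u}{1-su}=\frac{2y}{1-y^2}\Big(1+2\sum_{k\ge1}y^kT_k(s)\Big).$$

The $m$-point Gauss–Legendre rule turns the integral into a rational function of $u$ of degree at most $m$. The rule is exact on $T_k$ for $k<2m$, and its error on any other $T_k$ is at most $4$. Summing the tail and using $|y|\le q$ gives the upper bound.

For the lower order bound, consider the functions $f(\eta)=\widetilde Q(e^\eta)\eta-\widetilde P(e^\eta)$ with both polynomials of degree at most $m$. They form the solution space of $\prod_{\ell=0}^m(\partial_\eta-\ell)^2f=0$. Hence $|f|=\max_{k\le2m+1}|f^{(k)}(0)|$ is a norm on this space, equivalent to the largest absolute coefficient of $\widetilde P$ and $\widetilde Q$.

Let $R\le1$, and let $c,C>0$ depend only on $m$. On $[-R,R]$, the Taylor polynomial of degree $2m+1$ has supremum norm at least $cR^{2m+1}|f|$. Its remainder is at most $CR^{2m+2}|f|$, and $|\widetilde Q(e^\eta)|\le C|f|$. Thus $\Lambda_m(R)\ge(c/C-R)R^{2m+1}$.

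**Part (d).** The left side of the equation for $\zeta$ increases from $2\tanh(R/2)<R$ to $2\sinh R-R>R$ on $[0,R]$, so it has a unique root. The error $\eta-(1+\cosh\zeta)\tanh(\eta/2)$ has critical points $\pm\zeta$. It takes the values $\pm(\sinh\zeta-\zeta)$ alternately at $-R,-\zeta,\zeta,R$. Hence $r(p)=(1+\cosh\zeta)(2p-1)$ is best.

Put $\zeta=cR$ and expand the equation as $R\to0$. This gives $(2c-1)(c+1)^2=O(R^2)$. Therefore $c\to1/2$ and $\Lambda_1\sim\zeta^3/6\sim R^3/48$. ∎

## C PROOF OF THEOREM 1

### C.1 Quadratic moments from sections

Choose a unit vector $\mathbf n$ orthogonal to $\mathbf s_j$ and $\mathbf s_k$. Both cells are visible whenever the angle between $\boldsymbol\nu$ and $\mathbf n$ has sine at most $\tau/\rho$. Therefore

$$\pi_{jk}\ge1-\sqrt{1-\tau^2/\rho^2}\ge\frac{\tau^2}{2\rho^2}.$$

Let primes denote quantities computed at a second parameter $\theta'$. Since $\boldsymbol\nu$ is independent of $(B,Y)$,

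$$\mathbb E\Big[W\sum_{j,k\in\mathcal V}\frac{w_j\phi_j\,w_k'\phi_k'}{\pi_{jk}}\ \Big|\ B,Y\Big]=W\eta_\theta\eta_{\theta'}.\tag{1}$$

The constant $1$ is itself a logit, with $\mathbf D=\mathbf 1$. So the section law determines the expectations of $W$, $W\eta_\theta$, and $W\eta_\theta\eta_{\theta'}$, each multiplied by any function of $Y$.

Write $p=\sigma(\eta^*)$, $r=r(p)$, and $M=\mathbb E[WQ_Y]$. For a function $f$ of the bag, define

$$\|f\|_Q^2=\mathbb E[WQ_Yf^2]/M=\mathbb E[WQ(p)f^2]/M.$$

Every $Q_\ell$ is positive, so this is a convex combination of the $\|f\|_\ell^2$. Together with (A1), this gives

$$\min_\ell\|f\|_\ell\le\|f\|_Q,\qquad \|\eta^*-r\|_Q\le\Lambda.\tag{2}$$

### C.2 Ranking recovery

By (1) and Lemma 1(b),

$$\mathbb E\mathcal L(\theta)=\mathbb E\big[W(Q(p)\eta_\theta^2-2P(p)\eta_\theta)\big]=M\big(\|\eta_\theta-r\|_Q^2-\|r\|_Q^2\big).$$

The loss is uniformly bounded and continuous on the compact set $\Theta$. Its sample mean therefore converges uniformly in probability (Newey & McFadden, 1994, Lemma 2.4). The fitted logit $\widehat\eta$ thus satisfies

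$$\|\widehat\eta-r\|_Q^2\le\min_{\theta\in\Theta}\|\eta_\theta-r\|_Q^2+o_p(1).\tag{3}$$

The triangle inequality and (2) give $\|\widehat\eta-\eta^*\|_Q\le2\Lambda+o_p(1)$.

If $\mathcal A$ is a single point, the logits form a compact convex set. Let $\eta^\dagger$ be the projection of $r$ onto it. Every logit $\eta$ in the set satisfies

$$\|\eta-\eta^\dagger\|_Q^2\le\|\eta-r\|_Q^2-\|\eta^\dagger-r\|_Q^2.$$

Taking $\eta=\eta^*$ gives $\|\eta^*-\eta^\dagger\|_Q\le\Lambda$. Taking $\eta=\widehat\eta$ and using (3) gives $\|\widehat\eta-\eta^\dagger\|_Q=o_p(1)$.

In both cases, $\|\widehat\eta-\eta^*\|_Q\le\kappa\Lambda+o_p(1)$. If $\widehat D_g\le\widehat D_h$, then (2) implies $\gamma_{gh}\le\|\widehat\eta-\eta^*\|_Q$. There are finitely many pairs, so (a) follows.

### C.3 Separation

Let two tissues with parameters $\theta,\theta'$ and expectations $\mathbb E,\mathbb E'$ have the same section law. Put $f=\eta_\theta-\eta_{\theta'}$. By (1), they give the same values to $M$, $\|f\|_Q$, and every $\|f\|_\ell$. For the same reason,

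$$M\|f\|_Q^2=\mathbb E\big[Wf(Q_Y\eta_\theta-P_Y)\big]-\mathbb E'\big[Wf(Q_Y\eta_{\theta'}-P_Y)\big].$$

The first term equals $\mathbb E[WQ(p)f(\eta_\theta-r)]$. By Cauchy–Schwarz and (2), its modulus is at most $M\Lambda\|f\|_Q$. The same argument in the second tissue bounds the second term. Hence $\|f\|_Q\le2\Lambda$, and (2) gives (b). ∎

## D PROOF OF THEOREM 2

### D.1 Sharing two numbers among several cells

Call a function of pairs $(u_j,v_j)$ *odd* if negating every $v_j$ negates it, and *even* if this leaves it unchanged.

**Lemma 2.** *Let $N\ge2$. For each $t\in(0,1)$ and $\chi\in\{\pm1\}$, there are random pairs $(u_j,v_j)\in[-1,1]^2$, $j\le N$, with the following properties.*

*(i) $\sum_ju_j=t$. Exactly one $v_j$ is nonzero, and it equals $\chi$.*

*(ii) If $\psi$ is a bounded measurable odd function of $k\le N/2$ of the pairs, then $\mathbb E\psi=\chi H_\psi(t)$, where $H_\psi$ is a polynomial of degree at most $k-1$.*

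*Proof.* Draw $U_1,\dots,U_{N-1}$ independently and uniformly from $[0,1)$. Let $U_N$ be the fractional part of $t-\sum_{j<N}U_j$. Any $N-1$ of these variables are independent and uniform. The carry $c=\sum_jU_j-t$ is an integer in $\{0,\dots,N-1\}$.

Choose an index $j_0$ uniformly, and then a uniform subset $C$ of $c$ of the other indices. Set

$$u_j=U_j-\mathbb 1[j\in C],\qquad v_j=\chi\,\mathbb 1[j=j_0].$$

Property (i) is immediate.

Let $\psi$ depend on an index set $K$ of size $k$. Being odd, it vanishes unless $j_0\in K$, and its expectation is $\chi$ times its expectation at $\chi=1$. Specify a value of $j_0$ in $K$ and a value of $C\cap K$, of size $e$. Given all the $U_j$, this event has probability

$$\frac1N\cdot\frac{(c)_e\,(N-1-c)_{k-1-e}}{(N-1)_{k-1}},$$

where $(\cdot)_e$ is the falling factorial. This is a polynomial of degree $k-1$ in $c$. On the event, $\psi$ is a fixed function of $(U_j)_{j\in K}$.

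Substitute $c=\sum_jU_j-t$ and expand. Each term of $\mathbb E\psi$ is then a power of $t$, of degree at most $k-1$, times the expectation of a fixed function of at most $2k-1\le N-1$ of the $U_j$. That expectation does not depend on $t$. ∎

### D.2 The two tissues

Take $\eta_i,\chi_i$ from Lemma 1(a), and put $p_i=\sigma(\eta_i)$ and $r_i=r(p_i)$. Define positive probabilities

$$\mu_i\ \propto\ \frac{Q(p_i)}{\prod_{k\ne i}|p_i-p_k|}.$$

For all real $\alpha,\beta$ and $0\le\ell\le m$,

$$\sum_i\mu_i\,\chi_i\,p_i^\ell(1-p_i)^{m-\ell}(\alpha+\beta r_i)=0.\tag{4}$$

Indeed, because the $\chi_i$ alternate, the sum is a constant multiple of the divided difference of order $2m+1$ of $p^\ell(1-p)^{m-\ell}(\alpha Q+\beta P)$. That polynomial has degree at most $2m$.

Choose $\alpha_0$ and $\alpha_1>0$ so that $r_i=\alpha_0+\alpha_1t_i$ with every $t_i\in(0,1)$. Draw $i\sim\mu$ and write $(t,\chi,r)=(t_i,\chi_i,r_i)$. Apply Lemma 2 with $N=4$ to the four designated cells, and give every other cell $u_j=v_j=0$.

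With $w_j=w_j(a^*)$ and $\delta=\frac1{10}\min_{j\le N}w_j$, set

$$E_{j,g}=\frac14+\frac{\delta}{w_j}(u_j+v_j),\qquad E_{j,h}=\frac14+\frac{\delta}{w_j}(u_j-v_j).$$

Divide the remaining mass equally among the other $G-2$ features. All entries are positive, so the raw features $\mathbf x_j=e^{-b^*}\log\mathbf E_j$ produce these normalized vectors. The bag profile satisfies $z_g+z_h=\frac12+2\delta t$ and $z_g-z_h=2\delta\chi$.

Define $\mathbf D^\pm$ by requiring, on the simplex,

$$(\mathbf D^\pm)^\top\mathbf z=\alpha_0+\frac{\alpha_1}{2\delta}\Big(z_g+z_h-\frac12\Big)\pm\frac{\Lambda}{2\delta}(z_g-z_h).$$

The first tissue uses this bag law and $\mathbf D^+$. Its logit is $r_i+\chi_i\Lambda=\eta_i\in J$. The second tissue exchanges features $g$ and $h$ in every cell and uses $\mathbf D^-$. The exchange negates all $v_j$ and leaves the true logit unchanged. Thus the second law of $(B,Y)$ is the image of the first under $v\mapsto-v$.

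### D.3 Equal section laws and exact margins

Work in the first tissue. Given $i$, the outcome is binomial with parameter $p_i$ and is independent of the pairs $(u_j,v_j)$. Lemma 2(ii) and (4) therefore give

$$\mathbb E\big[\psi\,\mathbb 1[Y=\ell]\big]=0\tag{5}$$

for every $\ell$ and every bounded odd function $\psi$ of at most two designated cells.

Every bounded function is the sum of an even and an odd function. So the joint law of $Y$ and any two designated cells is invariant under $v\mapsto-v$. A section contains at most two designated cells, and all other cells are deterministic and unchanged by the exchange. The section laws agree for each $\boldsymbol\nu$, even if every position is revealed.

The logits of $\mathbf D^+$ and $\mathbf D^-$ differ by $2\Lambda\chi$, so their separation is $2\Lambda$. Their average ties $g$ with $h$ and has logit $r$. Hence $\gamma_{gh}\le\Lambda$.

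For the reverse inequality, take any $\theta=(a,b,\mathbf D)$ with $D_g\le D_h$. Write

$$\eta_\theta=A+\tfrac12(D_g-D_h)\big(z_g(a,b)-z_h(a,b)\big),$$

where $A$ is a sum of even single-cell terms. Only cell $j_0$ has $x_{j,g}\ne x_{j,h}$, so $z_g(a,b)-z_h(a,b)$ has the sign of $\chi$. Consequently,

$$\chi(\eta^*-\eta_\theta)\ge\Lambda+\chi(r-A).$$

Since $\chi=\sum_jv_j$ and $r=\alpha_0+\alpha_1\sum_ju_j$, the last term is a sum of odd functions of at most two cells. By (5), its mean given $Y=\ell$ is zero. The weight $W$ is constant here, so Cauchy–Schwarz gives $\|\eta^*-\eta_\theta\|_\ell\ge\Lambda$. Thus $\gamma_{gh}=\Lambda$. The second tissue follows by symmetry.

Finally, place the four cells at the vertices of a regular tetrahedron inscribed in the sphere of radius $\rho$. Then $\sum_{j\le4}(\boldsymbol\nu^\top\mathbf s_j)^2=4\rho^2/3$ for every unit $\boldsymbol\nu$. Any three terms sum to at least $\rho^2/3$, so three cells can be visible only if $\tau\ge\rho/3$. This proves (a).

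### D.4 Whole slides

Let $J=[-R,R]$. Uniqueness of the best approximant gives $r(1-p)=-r(p)$. Since $r$ has exact degree $m$, the fraction $P/Q$ is in lowest terms. Thus $Q(1-p)$ is a multiple of $Q(p)$, and evaluation at $p=1/2$ shows that they are equal.

The error is an odd function of $\eta$ with exactly $2m+1$ zeros. Each of its $2m+2$ sign intervals contains an alternation point, so we may choose $\eta_{2m+1-i}=-\eta_i$. Reflection then preserves $\mu_i$ and $r_i^2$ and negates $\chi_i$. Combining this with (4), summed over $\ell$ with binomial coefficients, gives

$$\sum_i\mu_i\chi_ir_i^k=0,\qquad k=0,1,2.\tag{6}$$

Repeat the construction with a bag of $N=6$ cells. Place them so that, among these cells and the focal point, no four points are coplanar. For sufficiently small $\tau/\rho$, any slab contains at most three of the seven points.

If the slab contains the focal point, it shows the outcome and at most two cells, and (5) applies. Otherwise it shows at most three cells and no outcome. Lemma 2(ii) with $k=3$, together with (6), shows that every bounded odd function of these cells has mean zero. In both cases the visible law is the same for the two tissues. The margin and separation calculations are unchanged.

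Now take a stationary isotropic hard-core point process whose points are more than $2\rho$ apart. At each point, place an independent copy of the bag and its outcome, with an independent uniform rotation. Each neighborhood of radius $\rho$ contains exactly its own six cells. Given all positions, the copies are independent, and each has the same visible law under both tissues. This proves (b). ∎

## E PROOFS OF PROPOSITION 1 AND COROLLARY 2

**Proposition 1.** Place one cell within distance $\tau$ of the focal point, so that it is always visible. A point at distance $\rho$ is visible with probability $\tau/\rho<1/2$. Place a cluster of cells at distance $\rho$, tight enough that a section meets it with probability less than $1/2$. Make it numerous enough to carry more than half the kernel weight for every allowed $a$.

Draw a fair sign $\chi$. If $\chi=1$, give the near cell the one-hot vector $\mathbf e_g$ and every far cell $\mathbf e_h$. Otherwise exchange these roles.

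On the whole bag or on a section, every LION logit has the form $\eta=\beta+c\chi T$. Here $c$ is a positive multiple of $D_g-D_h$, and $T$ is twice the normalized weight of the near cell, minus one.

On the whole bag, $T<0$. We can therefore choose $\mathbf D^*$ to be a positive multiple of $\mathbf e_g-\mathbf e_h$ with $\eta^*=-R\chi$. The whole-bag logits with $D_g\le D_h$ are exactly $\beta+c'\chi$ with $c'\ge0$. Since $|\mathbb E[\chi\mid Y]|=\tanh(R/2)$,

$$\gamma_{gh}=R\sqrt{\operatorname{Var}(\chi\mid Y)}=R/\cosh(R/2).$$

On a section, $T\in[-1,1]$ is independent of $(\chi,Y)$, and it equals $1$ whenever the cluster is missed. Hence $\mathbb ET>0$. The population log-likelihood is

$$\mathbb E\big[(Y-\tfrac12)\eta\big]-\mathbb E\log\big(2\cosh(\eta/2)\big)\ \le\ -\frac c2\tanh(R/2)\,\mathbb ET-\log2,$$

with equality up to $O(c^2)$ when $\beta=0$. It is at most $-\log2$ for $c\ge0$. It exceeds $-\log2$ when $\mathbf D$ is a small negative multiple of $\mathbf e_g-\mathbf e_h$. Every maximizer therefore has $D_g<D_h$. ∎

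**Corollary 2.** Suppose $F^{-1}=P/Q$ in lowest terms, with degree at most $m$. We may take $Q>0$ on $F(J)$. Let $P_\ell,Q_\ell$ be the coefficients of $P,Q$ in the Bernstein basis of degree $m$. Then $r=\eta^*$, and (3) gives $\|\widehat\eta-\eta^*\|_Q\to0$ in probability. This step needs only $Q(p)>0$. Both $Q(p)$ and the binomial probabilities are bounded above and away from zero on $F(J)$, so $\|\cdot\|_Q$ is equivalent to each $\|\cdot\|_\ell$. Every comparison with positive margin is recovered.

Otherwise, the best approximant to $F^{-1}$ on $F(J)$ has positive error and some exact degree $k\le m$. Write it as $P/Q$ in lowest terms with $Q>0$, and use $m+k+2$ of its alternation points in Appendix D.2. The sum in (4) is now a divided difference of order $m+k+1$ of a polynomial of degree at most $m+k$, so it still vanishes. Appendix D.3 then gives two tissues with equal section laws and opposite comparisons of positive margin. ∎
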